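# Parallelism Without the Dimension: One Shared Policy Is Near-Minimax Optimal for Linear MDPs and Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $P$ agents interact with copies of a $d$-dimensional linear Markov decision process (MDP) for $K$ episodes and pool their data between episodes. Known guarantees charge an overhead for parallelism that is polynomial in $d$. We show that this dependence can be removed while also attaining the optimal statistical rate. For horizon $H$ and $A$ actions, we give a polynomial-time algorithm in which all agents run the same randomized policy and whose regret is
$$\tilde O\big(\sqrt{dH^3KP\log A}+dH^5\log^2A\big)+O\big(H^2P\log A\big).$$
For two-player zero-sum linear Markov games (MGs) with $A$ joint actions, the method finds an $\epsilon$-Nash equilibrium in $\tilde O\big((H+dH^3/(P\epsilon^2))\log A\big)$ episodes, for every $P$ and every $\epsilon\le 1/(H^2\log A)$. We also prove lower bounds that allow a different policy for each agent. For $\log A=O(d)$, they match these results up to logarithmic factors and the lower-order term in the regret.

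## 1 Introduction

Large reinforcement learning (RL) systems collect experience with many agents at once. Agents in the same episode cannot learn from one another, so $KP$ trajectories collected in parallel may be worth less than $KP$ trajectories collected in sequence. This loss determines how many agents are useful, and how much could be gained by coordinating them.

Cisneros-Velarde et al. (2022) studied the loss in linear MDPs. They let every agent follow the same optimistic greedy policy and proved regret
$$\tilde O\big(\sqrt{d^3H^4KP}+d^2H^2P\big).$$
The first term is the *base term* and the second is the *overhead*. They obtained related guarantees for reward-free exploration and for zero-sum games. They then asked whether agents with different policies could come closer to the minimax rate, and what the trade-offs among communication, computation and samples are.

This leads to our question: *what is the unavoidable price of parallel exploration, and can a single shared policy attain it?*

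We show that the price is about $H$ episodes, whatever the dimension, and that one randomized policy attains it. A greedy policy may spend an entire episode on one feature direction. Our policy spreads over all actions that may still lead to uncertain regions. Its progress is measured by a potential that does not involve the dimension.

Section 2 describes the setting. Section 3 presents the exploration rule. Section 4 gives the full algorithm, its guarantees for MDPs and games, and the lower bound. Proofs are in the appendices.

**Contributions.**

- For linear MDPs, we obtain the optimal base term together with an overhead $O(H^2P\log A)$ that has no dependence on $d$ or $K$ (Theorem 4.1).
- For zero-sum linear MGs, we obtain a sample complexity that is nearly linear in $d$ in every term and has an optimal leading term. The speedup is linear in $P$ until only $\tilde O(H\log A)$ episodes remain (Theorem 4.2).
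- We give lower bounds for agents with arbitrary, different policies (Theorem 4.3). Outside a burn-in regime, coordinated diversity can gain only logarithmic factors.

Our results concern a fixed reward function, which is observed during learning. They are not reward-free guarantees.

### 1.1 Related Works

**Parallel and delayed RL.** The closest work is Cisneros-Velarde et al. (2022), whose overhead counts the episodes in which a covariance matrix doubles. Howson et al. (2023) bound the additive cost of delays in tabular RL by a term that grows with the numbers of states and actions.

**Linear MDPs and MGs.** Jin et al. (2020) gave an efficient algorithm for linear MDPs. He et al. (2023) and Agarwal et al. (2023) reached the leading term $\tilde O(d\sqrt{H^3K})$, with lower-order terms of high degree in $d$. This leading term is optimal for exponentially large action sets (Zhou et al., 2021). For games, the $\tilde O(d^3H^4/\epsilon^2)$ sample complexity of Xie et al. (2020) was recently improved to a leading term $\tilde O(d^2H^3/\epsilon^2)$ (arXiv:2612.45316). These algorithms are sequential.

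**Deployment-efficient RL.** Huang et al. (2022) showed that deterministic policies need $\Omega(dH)$ deployments and arbitrary policies need $\tilde\Omega(H)$. Qiao and Wang (2023) use $H$ deployments under a reachability assumption. Zhang et al. (2025) remove that assumption at a much larger polynomial sample cost. Barnea et al. (2026) study the tabular case and leave open whether their larger sample cost is inherent in parallel reward-free learning.

**Techniques.** We use the following ideas from earlier work:

- fresh on-policy data, split across steps (Liu et al., 2023);
- reference value functions (Zhang et al., 2020);
- regression weights that reflect both variance and uncertainty (Zhou and Gu, 2022);
- pointwise confidence intervals for finite action sets (Chu et al., 2011);
- domination of all state distributions by one measure (Xie et al., 2023);
- an induction that compares estimated and true policy gaps across epochs (Simchi-Levi and Xu, 2022).

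The exploration update is related to universal portfolios (Cover, 1991) and to the potentials used in parallel packing algorithms (Young, 2001).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\|v\|_M=\sqrt{v^\top Mv}$. Clipping to $[0,a]$ is denoted by $\Pi_{[0,a]}$. The letters $C$ and $c$ denote positive absolute constants that may change between lines. Given $\delta\in(0,1)$, set
$$N=KP,\qquad \iota=\log(2dHN/\delta).$$
The notation $\tilde O$ hides powers of $\iota$ and $\log(H/\epsilon)$. It never hides $\log A$.

## 2 Preliminaries

**Zero-Sum Markov Games and MDPs.** A game has a state space $\mathcal S$, finite action sets $\mathcal A$ and $\mathcal B$, horizon $H\ge2$, initial state $s_0$, transition kernels $\mathcal P_h$ and deterministic rewards $r_h\in[0,1]$. Player 1 maximizes the total reward and Player 2 minimizes it. An MDP is the case $|\mathcal B|=1$.

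We write $z$ for a joint action, $x=(s,z)$ for a state-action pair, and $A=|\mathcal A||\mathcal B|\ge2$. For a function $f$ on states, let
$$\mathbb P_hf(x)=\int f\,d\mathcal P_h(\cdot\mid x),\qquad \mathrm{Var}_hf=\mathbb P_hf^2-(\mathbb P_hf)^2 .$$
The equilibrium values are $V^*_h$ and $Q^*_h$. They satisfy $Q_h^*=r_h+\mathbb P_hV^*_{h+1}$ and $V_h^*(s)=\mathrm{val}\,Q^*_h(s,\cdot)$, where $\mathrm{val}$ is the value of a matrix game. All value functions vanish at step $H+1$.

**Linear Structure.** There is a known feature map with $\|\phi(x)\|\le1$ such that
$$\mathcal P_h(\cdot\mid x)=\langle\phi(x),\mu_h(\cdot)\rangle,\qquad r_h(x)=\langle\phi(x),\theta_h\rangle .$$
As in Cisneros-Velarde et al. (2022), the unknown parameters satisfy $\int\|\mu_h(ds)\|\le\sqrt d$ and $\|\theta_h\|\le\sqrt d$. We make no reachability assumption, and $\mathcal S$ may be infinite.

**Parallel Interaction.** In episode $k\in[K]$, agent $i\in[P]$ runs a policy $\pi^{k,i}$ in an independent copy of the environment. A server chooses these policies from the earlier episodes. A policy selects joint actions, and may use private randomness and the agent's current trajectory. An algorithm uses a *shared policy* if $\pi^{k,i}$ does not depend on $i$.

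**Performance Metrics.** For an MDP,
$$\mathrm{Regret}(K,P)=\sum_{k=1}^K\sum_{i=1}^P\big(V_1^*(s_0)-V_1^{\pi^{k,i}}(s_0)\big).$$
For a pair of policies in a game,
$$\mathrm{SubOpt}(\pi^1,\pi^2)=\sup_{\tilde\pi^1}V_1^{\tilde\pi^1,\pi^2}(s_0)-\inf_{\tilde\pi^2}V_1^{\pi^1,\tilde\pi^2}(s_0).$$

The algorithms and Appendices A–C work with rewards divided by $H$, so that values lie in $[0,1]$. Theorems 4.1–4.3 are stated in the original units.

## 3 Warm Up: Exploration in a Dimension-Free Number of Rounds

We first isolate the exploration problem. In round $t$, the agents run a policy $\pi^t$. The server then receives a bonus $b^t_h(x)\ge0$, which measures how poorly that round's data cover $x$. With enough data, $b^t$ is small under $\pi^t$. We want to conclude, after few rounds, that the pairs visited by *every* policy are well covered.

To control regret, we also fix costs $c_h(x)\ge0$ and a Markov default policy $\pi^0$ that takes only actions of cost zero. Costly policies may be covered less accurately.

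Let $L=\lceil H\log A\rceil$. The server maintains positive functions $F^t_h(x)$, starting from $F_h^1\equiv e^{(H-h)/H}$. Define
$$G^t_h(x)=\big(F^t_h(x)-c_h(x)\big)_+,\qquad G^t_h(s)=\Big(\sum_zG^t_h(s,z)^L\Big)^{1/L},\qquad q^t_h(x)=\frac{G^t_h(x)}{F^t_h(x)},$$
with $G^t_{H+1}=0$.

**Algorithm 1: One exploration round**

1. Deploy the following policy $\pi^t$. At state $s$ and step $h$, draw $z$ with probability proportional to $G^t_h(s,z)^{L-1}$. Play it with probability $q_h^t(s,z)$. Otherwise, or if $G_h^t(s)=0$, switch to $\pi^0$ for this step and all later steps.
2. Receive the bonus $b^t$, and set $Z^t_{H+1}=0$.
3. For $h=H,\dots,1$, obtain an estimate $\hat y^t_h$ of $\mathbb P_hZ^t_{h+1}$ with a width $w^t_h$, and set
$$Z^t_h(x)=\Pi_{[0,F^t_h(x)]}\big[b^t_h(x)+\hat y^t_h(x)+w^t_h(x)\big],$$
$$Z^t_h(s)=\sum_z\Big(\frac{G^t_h(s,z)}{G^t_h(s)}\Big)^{L-1}q^t_h(s,z)\,Z^t_h(s,z).$$
Set $Z^t_h(s)=0$ if $G^t_h(s)=0$.
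4. On state-action pairs, update
$$F_h^{t+1}=(F_h^t)^{1-1/L}\Big(\frac{F^t_h+Z_h^t}{2}\Big)^{1/L}.$$

Let $I_h$ indicate that $\pi^t$ has not switched to $\pi^0$ at steps $1,\dots,h$. Write $\mathrm{cost}(\pi)=\mathbb E_\pi\sum_hc_h(x_h)$.

**Theorem 3.1 (Performance of the exploration rule).** *Suppose that $|\hat y^t_h-\mathbb P_hZ^t_{h+1}|\le w^t_h$ everywhere, in every round. Write $G^t=G_1^t(s_0)$ and $Z^t=Z_1^t(s_0)$.*

*(i) (Cost.) We have $0\le Z^t_h(s)\le G^t_h(s)\le3$ and $\mathbb P_hG^t_{h+1}\le F^t_h$. Moreover,*
$$\mathbb E_{\pi^t}[I_hF_h^t(x_h)]\le G^t,\qquad \mathrm{cost}(\pi^t)\le G^t\log(9/G^t).$$

*(ii) (Progress.)*
$$G^{t+1}\le(G^t)^{1-1/L}\Big(\frac{G^t+Z^t}2\Big)^{1/L},\qquad Z^t\le3\sum_h\mathbb E_{\pi^t}\big[I_h\min\{3,\,b_h^t+2w^t_h\}\big].$$

*(iii) (Coverage.) After $T$ rounds, call $(h,x)$ explored if $F_h^{T+1}(x)\le1/2$. One can assign a set of $L$ rounds to each explored pair so that the following holds. Let $\bar b_h(x)$ be the average of $b^t_h(x)$ over that set. Let $\tau$ be the first step at which a trajectory meets an unexplored pair, with $\tau=H+1$ if there is none. Then every policy $\pi$ satisfies*
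$$\Pr\nolimits_\pi(\tau\le H)+\mathbb E_\pi\sum_{h<\tau}\bar b_h(x_h)\le11\big(G^{T+1}+\mathrm{cost}(\pi)\big).$$

**Why the Dimension Disappears.** If the on-policy errors are small compared with $G^t$, part (ii) shrinks $G^t$ by a constant factor every $L$ rounds. The dimension affects the amount of data needed in a round, and that data can be collected in parallel. It does not affect the number of rounds.

**Why Few Samples Are Lost.** Fresh data in each of $L$ rounds could cost a factor $L$ in sample complexity. Part (iii) shows that each explored pair is covered in $L$ different rounds. Pooling the estimates from those rounds recovers this factor.

## 4 Parallel Learning at the Minimax Rate

Fix $c_0=1/2800$, sufficiently large absolute constants $C_1,C_2$, and $\ell=\log A+C_1\iota$.

**Regression.** The input consists of samples $(x_i,y_i)_{i\le n}$ and a *variance bound* $\sigma^2(\cdot)$. Put $\phi_i=\phi(x_i)$, $\Lambda_0=I/(9dN)$ and
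$$\bar\sigma_i^2=\max\big\{\sigma^2(x_i),\,3\sqrt\ell\,\|\phi_i\|_{\Lambda_{i-1}^{-1}}\big\},\qquad\Lambda_i=\Lambda_{i-1}+\phi_i\phi_i^\top/\bar\sigma_i^2 .$$
The estimate and its width are
$$\hat y(x)=\phi(x)^\top\Lambda_n^{-1}\sum_i\phi_iy_i/\bar\sigma_i^2,\qquad w(x)=4\sqrt\ell\,\|\phi(x)\|_{\Lambda_n^{-1}}.$$
The width can be computed without the labels. To *pool* regressions $(\hat y_t,w_t)$ that have the same target, set pointwise
$$w^{-2}=\sum_tw_t^{-2},\qquad\hat y=w^2\sum_t\hat y_t/w_t^2. \tag{1}$$

**Algorithm 2: Shared-Policy Least-Squares Value Iteration (SP-LSVI)**

Initialize $\overline Q_h\equiv(H-h+1)/H$ and $\underline Q_h\equiv0$. Throughout, $\overline V_h=\mathrm{val}\,\overline Q_h$ and $\underline V_h=\mathrm{val}\,\underline Q_h$. Run epochs $j=1,2,\dots$ until $K$ episodes have elapsed.

*Setup.* Set
$$\varepsilon=\varepsilon_j=2^{-j},\quad\kappa_0=c_0/H,\quad\kappa=\min\{\varepsilon,\kappa_0\},\quad f_h=\overline V_h,\quad\omega_h=\overline Q_h-\underline Q_h.$$
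Let $\pi^0$ play an equilibrium of $\overline Q_h(s,\cdot)$. In *MDP mode*, use the cost $c_h(s,z)=c_0(\overline V_h(s)-\overline Q_h(s,z))$. In *game mode*, use $c_h=0$. Restart Algorithm 1.

*Exploration phase.* Let $v_t=3(3/4)^{(t-1)/L}$, and let $T$ be the last $t$ with $v_t>\varepsilon$. For $t=1,\dots,T$, set
$$m_t=\Big\lceil\frac{C_2d\ell\iota H^2}{v_t}\Big\rceil,\qquad n_t=m_t+\Big\lceil\frac{C_2d\ell\iota H}{L\varepsilon v_t}\Big\rceil,\qquad N_t=n_t+(2H+1)m_t,$$
and carry out the following steps. Steps 2–5 are performed for every $h$.

1. **Collect.** For $\lceil2N_t/P\rceil$ episodes, each agent independently runs $\pi^t$ with probability $2N_t/(P\lceil2N_t/P\rceil)$, and runs $\pi^0$ otherwise. Keep $N_t$ trajectories of $\pi^t$. If there are too few, continue arbitrarily. Split them into a *main set* of size $n_t$ and $2H+1$ sets of size $m_t$: a *variance set*, $H$ *sealed sets* and $H$ *evaluation sets*.
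2. **Variance.** On the variance set, regress $f_{h+1}(s_{h+1})$ and its square on $x_h$, with variance bound $1$. From the estimates $\hat y_1,\hat y_2$ and their common width $w^{\rm var}$, form
$$\hat\sigma^2=\Pi_{[0,1]}\big[\hat y_2-(\Pi_{[0,1]}\hat y_1)^2+3w^{\rm var}\big].$$
3. **Main regression.** On the main set, regress $r_h+f_{h+1}(s_{h+1})$ on $x_h$, with variance bound $\hat\sigma^2$. Call the width $w^{\rm main}$.
4. **Sealed data.** From the pairs $x_h$ in the $h$-th sealed set, compute the width $w^{\rm seal}$ for variance bound $\omega_h$. Do not inspect the rest of these trajectories.
5. **Update.** Complete the round of Algorithm 1 with
$$b_h^t=\Big(\frac{w^{\rm main}}{\sqrt L}-\kappa\hat\sigma^2\Big)_++\Big(\frac{w^{\rm seal}}{\sqrt L}-\kappa_0\omega_h\Big)_++6\kappa\min\{1,w^{\rm var}\}. \tag{2}$$
Obtain $(\hat y_h^t,w_h^t)$ by regressing $Z^t_{h+1}(s_{h+1})$ on $x_h$ in the $h$-th evaluation set, with variance bound $3F_h^t$.

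*Planning phase.* For $h=H,\dots,1$:

1. Pool the $T$ main regressions at step $h$, obtaining $\hat y$.
2. Open the next states in the $T$ sealed sets for step $h$. Using the updated values at step $h+1$, regress $\overline V_{h+1}-f_{h+1}$ and $\underline V_{h+1}-f_{h+1}$, with variance bound $\omega_h$. Pool over rounds to obtain $\hat y^+$ and $\hat y^-$.
3. Let $u_h$ be the sum of the pooled main width and the pooled sealed width. Update
$$\overline Q_h\leftarrow\min\{\overline Q_h,\ \hat y+\hat y^++u_h\},\qquad\underline Q_h\leftarrow\max\{\underline Q_h,\ \hat y+\hat y^--u_h\}.$$

*Recommendation.* At any time, recommend a maximin policy of $\underline Q$ for Player 1 and a minimax policy of $\overline Q$ for Player 2.

Every function above can be evaluated at a given state from the stored regressions, by enumerating joint actions and solving matrix games. The algorithm therefore takes $\mathrm{poly}(d,H,A,K,P)$ arithmetic operations.

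### 4.1 Markov Decision Processes

**Theorem 4.1 (Regret of SP-LSVI).** *In MDP mode, SP-LSVI uses a shared policy and changes it $O(\iota^2H\log A)$ times. With probability at least $1-\delta$,*
$$\mathrm{Regret}(K,P)\le\underbrace{C\iota^3\sqrt{dH^3KP\log A}}_{\text{Base term}}+\underbrace{CH^2P\log A}_{\text{Overhead term}}+\underbrace{C\iota^5dH^5\log^2A}_{\text{Burn-in term}}. \tag{3}$$

**The Overhead.** The overhead equals the largest possible regret of $O(H\log A)$ episodes. The burn-in term depends on $P$ only through $\iota$. Up to powers of $\iota$, it is dominated by the other terms whenever
$$KP\ge dH^7\log^3A\qquad\text{or}\qquad P\ge dH^3\log A. \tag{4}$$

**Very Large Action Sets.** In an MDP, $Q^*_h$ is linear in $\phi$ with a parameter of norm at most $2H\sqrt d$. At each state, we may keep only a set of actions whose features form a $1/(\sqrt dH^2N)$-net. This adds at most $2$ to the regret and leaves $\log A=O(d\iota)$. Thus $\log A$ in (3) may be replaced by $\min\{\log A,Cd\iota\}$.

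### 4.2 Zero-Sum Markov Games

Games add a difficulty. Along an arbitrary joint policy, the cumulative variance of $V^*$ can be $H$ times larger than in an MDP, and exploration must use such policies. The bonus (2) handles this by subtracting a multiple of the variance from the width. The variance is then charged only along trajectories on which one player follows an equilibrium policy, where its sum is bounded.

**Theorem 4.2 (Equilibrium learning with SP-LSVI).** *Let $\epsilon\in(0,H]$ and suppose that*
$$K\ge\underbrace{C\iota^2\frac{dH^3\log A}{P\epsilon^2}}_{\text{Base term}}+\underbrace{CH\log A\,\log^2\frac{2H}\epsilon}_{\text{Overhead term}}+\underbrace{C\iota^2\frac{dH^5\log^2A}{P\epsilon}}_{\text{Burn-in term}}. \tag{5}$$
*In game mode, with probability at least $1-\delta$, the final recommendation of SP-LSVI has $\mathrm{SubOpt}\le\epsilon$.*

**Comparison to Earlier Bounds.** The game guarantee of Cisneros-Velarde et al. (2022), stated for the reward-free setting, requires $\tilde O(d^3H^6/(P\epsilon^2)+d^2H^3/\epsilon)$ episodes. The second term remains however many agents are added. The corresponding term in (5) is independent of $d$ and polylogarithmic in $1/\epsilon$.

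Theorem 4.2 also improves on the sequential game bounds when $\log A\ll d$. The result of arXiv:2612.45316 has leading term $d^2H^3/\epsilon^2$ and reaches its rate after about $d^{10}H^7$ episodes. For $P=1$, our corresponding quantities are $dH^3\log A/\epsilon^2$ and $dH^7\log^3A$, up to powers of $\iota$.

### 4.3 Lower Bound in Parallel Exploration

**Theorem 4.3.** *Let $d\ge16$, $H\ge8$, $A\ge2$ and $k_0=\min\{\lfloor\log_2A\rfloor,d-2\}$. Consider any parallel algorithm, where each agent may have its own policy. There is a $d$-dimensional linear MDP with $A$ actions on which*
$$\mathbb E\,\mathrm{Regret}(K,P)\ge c\min\Big\{HKP,\ \sqrt{dk_0H^3KP}+\frac{H^2P}{\log(2P)}\Big\}.$$
*Moreover, if the algorithm outputs a policy with expected suboptimality at most $\epsilon\le cH$ on every such MDP, then*
$$K\ge c\Big(\frac{dk_0H^3}{P\epsilon^2}+\frac H{\log(2P)}\Big).$$

The two hard families are of known types. The first is a finite-action version of the construction of Zhou et al. (2021). The second is a combination lock, as in Huang et al. (2022) and Barnea et al. (2026).

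**Near-Minimax Optimality.** Suppose $\log A=O(d)$. If $K\ge H$ and (4) holds, the minimax parallel regret is
$$\sqrt{dH^3KP\log A}+H^2P,$$
up to powers of $\iota$ and one factor $\log A$ in the second term.

Since MDPs are games, Theorem 4.3 also applies to equilibrium learning. For every $P$ and every $\epsilon\le c/(H^2\log A)$, the minimax number of episodes is, up to logarithmic factors,
$$H+\frac{dH^3\log A}{P\epsilon^2}.$$
Linear speedup therefore lasts until $P\approx dH^2/\epsilon^2$. No assignment of different policies to the agents extends this range by more than logarithmic factors.

## 5 Conclusion

For a fixed reward, parallel exploration in linear MDPs and zero-sum linear MGs costs about $H$ additional episodes. One shared randomized policy attains this cost together with the optimal statistical rate, in polynomial time and with few policy changes.

Three questions remain. We do not know whether the burn-in term can be removed. The factor $\log A$ in the overhead is not matched by the lower bound, and it matters for exponentially large action sets. Finally, our game guarantee concerns the recommended policies, and does not bound the exploitability of the policies used during exploration.

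## Appendix A: Useful Technical Results

Features are nonzero, because transition kernels have mass one. In any regression,
$$\|\phi_i\|^2/\bar\sigma_i^2\le\|\phi_i\|^2/\|\phi_i\|_{\Lambda_{i-1}^{-1}}\le\|\Lambda_{i-1}\|^{1/2}.$$
So $\|\Lambda_i\|^{1/2}$ grows by at most $1/2$ per sample. For $n\le N$, this gives
$$I/(9dN)\preceq\Lambda_n\preceq(N+1)^2I. \tag{6}$$

**Lemma A.1 (Pooling under adaptive data collection).** *Consider $T\le N$ regressions, each with at most $N$ samples, and a filtration $(\mathcal F_t)$. Suppose that the points and variance bound of batch $t$, and all earlier labels, are $\mathcal F_t$-measurable. Given $\mathcal F_t$, suppose that the labels of batch $t$:*

- *are independent;*
- *have means $\langle\phi_i,\vartheta\rangle$ and lie within $3$ of these means;*
- *have variances at most the given variance bound.*

*Here $\vartheta$ is $\mathcal F_1$-measurable and $\|\vartheta\|\le3\sqrt d$. Then, for each fixed $x$, the pooled estimate satisfies*
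$$\Pr\big(|\hat y(x)-\langle\phi(x),\vartheta\rangle|>w(x)\big)\le C\iota e^{-\ell}.$$

*Proof.* Let $\Lambda^t$ be the final matrix of batch $t$. Put $a_t=\|\phi(x)\|_{(\Lambda^t)^{-1}}$ and $S=\sum_ta_t^{-2}$, so that $w(x)=4\sqrt{\ell/S}$.

The error of $\hat y_t(x)$ is the sum of a regularization bias and a noise term. The bias has absolute value at most $a_t\|\vartheta\|/\sqrt{9dN}\le a_t/\sqrt N$. The noise term is
$$\xi_t=\sum_i\frac{\phi(x)^\top(\Lambda^t)^{-1}\phi_i}{\bar\sigma_i^2}\big(y_i-\langle\phi_i,\vartheta\rangle\big).$$
Given $\mathcal F_t$, its summands are independent and centered, with total variance at most $a_t^2$. By the definition of $\bar\sigma_i^2$, each has absolute value at most $a_t/\sqrt\ell$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E[e^{\eta\xi_t}\mid\mathcal F_t]\le e^{\eta^2a_t^2}\qquad\text{for }|\eta|\le\sqrt\ell/a_t.$$

Fix $\bar S>0$ and put $\lambda=\sqrt{\ell/\bar S}$. Apply the last inequality with $\eta=\pm\lambda/a_t^2$ to those batches for which $\sum_{t'\le t}a_{t'}^{-2}\le\bar S$. This condition is $\mathcal F_t$-measurable, and it implies $|\eta|\le\sqrt\ell/a_t$. Markov's inequality gives
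$$\Pr\Big(S\le\bar S,\ \Big|\sum_t\xi_t/a_t^2\Big|>2\sqrt{\ell\bar S}\Big)\le2e^{-\ell}.$$

By (6), a fixed set of $C\iota$ powers of two always contains some $\bar S\in[S,2S]$. Outside an event of probability $C\iota e^{-\ell}$, the pooled noise is therefore at most $2\sqrt{2\ell/S}$. The pooled bias is at most $S^{-1}\sum_t(a_t\sqrt N)^{-1}\le S^{-1/2}$. Their sum is at most $w(x)$. ∎

**Lemma A.2 (On-policy width).** *Suppose that the $n\le N$ points of a regression are i.i.d. from $\nu$, and that $\sigma^2\ge0$ is fixed. With probability at least $1-\delta/(20HN)$, for all $\rho\in(0,2]$ and $\eta>0$,*
$$\mathbb E_\nu\min\big\{3,(\rho w-\eta\sigma^2)_+\big\}\le C\Big(1+\frac{\rho^2}\eta\Big)\frac{d\ell\iota}n .$$

*Proof.* Define
$$a_i(x)=\|\phi(x)\|_{\Lambda_{i-1}^{-1}},\qquad\lambda_i(x)=\frac{a_i(x)^2}{\max\{\sigma^2(x),3\sqrt\ell a_i(x)\}}.$$
We have $w\le4\sqrt\ell a_i$ for every $i$. If the maximum equals $\sigma^2$, then
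$$\rho w-\eta\sigma^2\le\rho^2w^2/(4\eta\sigma^2)\le4\rho^2\ell\lambda_i/\eta.$$
Otherwise $\rho w\le24\ell\lambda_i$. In both cases,
$$\min\{3,(\rho w-\eta\sigma^2)_+\}\le C\ell(1+\rho^2/\eta)\min\{1,\lambda_i\}. \tag{7}$$

Since $\det\Lambda_i=(1+\lambda_i(x_i))\det\Lambda_{i-1}$, inequality (6) gives $\sum_i\min\{1,\lambda_i(x_i)\}\le Cd\iota$.

A variable $\zeta\in[0,1]$ satisfies $\mathbb Ee^{-\zeta}\le e^{-\mathbb E\zeta/2}$. Apply this conditionally to each $\min\{1,\lambda_i(x_i)\}$, and use Markov's inequality. With the stated probability,
$$\sum_i\mathbb E_\nu\min\{1,\lambda_i\}\le Cd\iota.$$
Taking $\mathbb E_\nu$ in (7) and averaging over $i$ proves the lemma. ∎

## Appendix B: Proof of Theorem 3.1

We omit round and step indices, and use a prime for the next round. Put $\alpha=1/L$,
$$Y(x)=\frac{F(x)+Z(x)}2,\qquad Y(s)=\frac{G(s)+Z(s)}2.$$
When $G(s)>0$, let $k(z\mid s)=(G(s,z)/G(s))^{L-1}$. The definition of $G(s)$ and Hölder's inequality give
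$$\sum_zk(z\mid s)G(s,z)=G(s),\qquad\sum_zk(z\mid s)\le A^{1/L}\le e^{1/H}. \tag{8}$$
Also, $\max_zG(s,z)\le G(s)\le e^{1/H}\max_zG(s,z)$.

Since $0\le Z(x)\le F(x)$, we have $0\le Z(s)\le G(s)$ and $2^{-\alpha}F\le F'\le F$. Hence $G'\le G$, and $F$ and $G$ are bounded by $e<3$.

**Step 1: Change in the state potential.** Since $F'\le F$, we have $G'(x)\le q(x)F'(x)$. Therefore
$$G'(s)^L\le\sum_zG(s,z)^{L-1}q(s,z)Y(s,z)=G(s)^{L-1}Y(s).$$
Equivalently,
$$G'(s)\le G(s)^{1-\alpha}Y(s)^\alpha. \tag{9}$$
This proves the first inequality of (ii).

**Step 2: Accumulation of slack.** Define $\gamma(x)=1-\mathbb PG(x)/F(x)$. The initialization gives $\gamma\ge0$ in round 1. Suppose that $\gamma\ge0$ in the current round. Call the round *active at $x$* if $Z(x)<F(x)$.

In an inactive round, $F'(x)=F(x)$ and $G'\le G$. Hence $\gamma'(x)\ge\gamma(x)$.

In an active round, $Z\ge b+\mathbb PZ$ at $x$. Together with $F\ge\mathbb PG$, this gives $Y-\mathbb PY\ge b/2$. By (9), Hölder's inequality and the weighted AM–GM inequality,
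$$1-\gamma'\le(1-\gamma)^{1-\alpha}\Big(\frac{\mathbb PY}Y\Big)^\alpha\le(1-\alpha)(1-\gamma)+\alpha\Big(1-\frac b{2F}\Big),$$
where we used $Y\le F$. Thus, in an active round,
$$\gamma'\ge(1-\alpha)\gamma+\alpha\frac b{2F}. \tag{10}$$
By induction, $\mathbb PG\le F$ in every round.

**Step 3: The rest of (i).** Since $qF=G$ on pairs, and with $I_0=1$,
$$\mathbb E[I_hF_h(x_h)]\le\mathbb E[I_{h-1}G_h(s_h)].$$
For $h>1$, Step 2 bounds the right side by $\mathbb E[I_{h-1}F_{h-1}(x_{h-1})]$. Iterating gives the bound $G_1(s_0)$.

For the cost, let $\Phi(y)=y\log(9/y)$ and $\Phi(0)=0$. This function is nonnegative, increasing and concave on $[0,3]$. If $q>0$, then $\log(1/q)\ge1-q=c_h/F$. Jensen's inequality and Step 2 now give
$$\Phi(G(x))=q\Phi(F)+qF\log(1/q)\ge q\big(\mathbb P[\Phi(G)]+c_h\big).$$
The resulting inequality also holds if $q=0$. Moreover, $\Phi(G(s))\ge\Phi(G(s,z))$ for every $z$, and no cost is incurred after switching. Backward induction yields $\mathrm{cost}(\pi^t)\le\Phi(G_1(s_0))$.

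**Step 4: The rest of (ii).** We have
$$Z(x)\le\mathbb PZ(x)+\min\{3,b(x)+2w(x)\}.$$
By (8), $Z(s)\le e^{1/H}\,\mathbb E_z[q(s,z)Z(s,z)]$, where $z$ is drawn as in Algorithm 1. Unrolling these two inequalities loses a factor of at most $e<3$.

**Step 5: Proof of (iii).** Fix an explored pair. Its value of $F$ started at $1$ or more and ended at $1/2$ or less. Only active rounds change it, and each multiplies it by at least $2^{-1/L}$. So there are at least $L$ active rounds. Assign the last $L$ of them to the pair.

In these rounds, $F^t\le2F^{T+1}$. Use (10), the monotonicity of $\gamma$ in inactive rounds, and $(1-1/L)^{L-1}\ge1/e$. We obtain
$$F^{T+1}-\mathbb PG^{T+1}=F^{T+1}\gamma^{T+1}\ge\frac{\bar b}{4e}\ge\frac{\bar b}{11}.$$

For every pair $x=(s,z)$ we have $G^{T+1}(s)+c_h(x)\ge F^{T+1}(x)$. The right side is at least $\bar b/11+\mathbb PG^{T+1}$ at explored pairs, and it exceeds $1/2$ at unexplored pairs. Summing along $\pi$ up to step $\tau$ gives
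$$G_1^{T+1}(s_0)+\mathrm{cost}(\pi)\ge\frac1{11}\mathbb E_\pi\sum_{h<\tau}\bar b_h(x_h)+\frac12\Pr\nolimits_\pi(\tau\le H).\qquad∎$$

## Appendix C: Proofs of Theorems 4.1 and 4.2

Lemma A.1 concerns one state-action pair, whereas our inductions use inequalities at every pair. We therefore analyze an *idealized run*, and then couple it to the actual run. The idealized run differs in two ways:

- It always obtains the required $N_t$ trajectories in a completed round.
- If a variance regression, an evaluation regression or a pooled regression misses its target by more than its width at $x$, the estimate at $x$ is replaced by the target. We call this a *correction*. The width is unchanged.

Theorem 3.1 applies to the idealized run by construction.

**Lemma C.1 (Valid bounds).** *In the idealized run, every variance bound is valid, and*
$$\overline Q_h\ge r_h+\mathbb P_h\overline V_{h+1},\qquad\underline Q_h\le r_h+\mathbb P_h\underline V_{h+1}. \tag{11}$$
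*Consequently $0\le\underline Q\le Q^*\le\overline Q\le1$. After a planning phase, the two sides of each inequality in (11) differ by at most $2u_h$.*

*Proof.* Initially (11) holds. Planning decreases $\overline V$, so both arguments of the minimum defining the new $\overline Q_h$ are at least $r_h+\mathbb P_h\overline V_{h+1}$, evaluated with the new $\overline V$. The second argument exceeds this quantity by at most $2u_h$. The argument for $\underline Q$ is symmetric. The comparison with $Q^*$ follows by backward induction.

Let $\sigma_h^2=\mathrm{Var}_hf_{h+1}$. The variance step gives
$$\sigma_h^2\le\hat\sigma^2\le\sigma_h^2+6\min\{1,w^{\rm var}\}. \tag{12}$$
For the evaluation regressions, Theorem 3.1(i) gives $\mathbb PZ^2\le3\mathbb PG\le3F$.

For the sealed regressions, let $W=\overline V-\underline V$ at the start of the epoch. The labels have absolute value at most $W_{h+1}\le1$. By (11), their second moments are at most $\mathbb P_hW_{h+1}\le\omega_h$. ∎

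**Lemma C.2 (Coupling).** *The two runs can be coupled so that, with probability at least $1-\delta/2$, corresponding policies have values within $1/N$ of each other. For recommended policies, this holds against every opponent.*

*Proof.* Let $\varrho_1$ be the point mass at $s_0$, and let $\varrho_{h+1}(ds)=\|\mu_h(ds)\|$. These measures have mass at most $\sqrt d$, and $\mathcal P_h(\cdot\mid x)\le\varrho_{h+1}$ for every $x$.

Within a round, generate the data in this order: the variance set, the main set, the visible parts of the sealed sets, and the evaluation sets for $h=H,\dots,1$. Generate each sealed next state only when it is opened. This does not change the law of the run.

Lemma A.1 applies to every estimate that is subject to correction:

- For a main regression at step $h$, let $\mathcal F_t$ contain the earlier rounds, the current variance set, and the current main trajectories up to $x_h$. The target $r_h+\mathbb P_hf_{h+1}$ is fixed throughout the epoch.
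- For each other regression, the target function and variance bound are determined before its labels are generated.

The variance bounds are valid by Lemma C.1, and all target parameters have norm at most $3\sqrt d$.

Let $E_h$ be the set of states at which the idealized run makes a step-$h$ correction for some action. There are at most $CHN$ estimates. By Fubini's theorem, for large enough $C_1$,
$$\mathbb E\sum_h\varrho_h(E_h)\le C\sqrt d\,AHN\iota e^{-\ell}\le\frac\delta{8N}. \tag{13}$$

In our ordering, every estimate evaluated at a sampled state is determined before that state is generated. There are at most $N$ sampled states per step. By domination and (13), the probability that one of them lies in a correction set already determined at that time is at most $\delta/8$.

Markov's inequality and (13) also give $\sum_h\varrho_h(E_h)\le1/N$, except with probability $\delta/8$.

Finally, the number of trajectories of $\pi^t$ in a round is binomial with mean $2N_t$. It is less than $N_t$ with probability at most $e^{-N_t/4}$. For large enough $C_2$, these probabilities sum to at most $\delta/8$.

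Outside these three events, induction shows that the two runs use the same samples, labels and regression weights. Their policies then agree at every state outside the sets $E_h$. Any policy enters these sets with probability at most $\sum_h\varrho_h(E_h)\le1/N$. Total rewards lie in $[0,1]$, which proves the claim. ∎

From now on we consider the idealized run. Within each data set, the points at a given step are conditionally i.i.d. Hence, with probability at least $1-\delta/2$, Lemma A.2 holds for all the widths used by the algorithm, of which there are at most $4HN$. We work on this event.

**Lemma C.3 (Progress in an epoch).** *We have $G^t\le v_t$ in every round. In particular, $G^{T+1}\le\varepsilon$ in a completed epoch.*

*Proof.* The claim holds for $t=1$. Suppose that it holds for some $t\le T$, and put $D=d\ell\iota$. Apply Lemma A.2 under the step-$h$ distribution of $\pi^t$.

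The first two terms of (2), each truncated at $3$, have expectations at most
$$C\Big(1+\frac1{L\kappa}\Big)\frac D{n_t}\qquad\text{and}\qquad\frac{CD}{\kappa_0m_t}.$$
Since $w^{\rm var}\le\kappa_0+(w^{\rm var}-\kappa_0)_+$, the third term has expectation at most $6\kappa\kappa_0+CD/(\kappa_0m_t)$.

Similarly, $2w_h^t\le3\kappa_0F_h^t+(2w_h^t-3\kappa_0F_h^t)_+$. Theorem 3.1(i) therefore gives
$$\mathbb E[I_h\min\{3,2w_h^t\}]\le3\kappa_0v_t+\frac{CD}{\kappa_0m_t}.$$

We have $\kappa\le\varepsilon\le v_t$ and $1/\kappa\le1/\varepsilon+H/c_0$. By Theorem 3.1(ii), for large enough $C_2$,
$$Z^t\le27c_0v_t+\frac{CDH^2}{m_t}+\frac{CDH}{L\varepsilon n_t}\le\frac{v_t}2.$$
Hence $G^{t+1}\le(3/4)^{1/L}v_t=v_{t+1}$. ∎

We next control the outcome of planning. A superscript $j$ denotes a function after epoch $j$, with $j=0$ for the initialization. Put $\omega^j=\overline Q^j-\underline Q^j$. In MDP mode, define the true and estimated gaps
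$$g(\pi)=V_1^*(s_0)-V_1^\pi(s_0),\qquad\Gamma_j(\pi)=\mathbb E_\pi\sum_h\big(\overline V_h^j(s_h)-\overline Q_h^j(x_h)\big).$$
In game mode, define $g=\Gamma_j=0$. In both modes, $\mathrm{cost}(\pi)=c_0\Gamma_{j-1}(\pi)$ during epoch $j$.

**Lemma C.4 (Accuracy after an epoch).** *For $j=0$ and each completed epoch $j$, every policy $\pi$ and step $h$ satisfy*
$$\mathbb E_\pi\omega_h^j(x_h)\le100\varepsilon_j+g(\pi), \tag{14}$$
$$\Gamma_j(\pi)\le100\varepsilon_j+g(\pi), \tag{15}$$
$$g(\pi)\le100\varepsilon_j+2\Gamma_j(\pi). \tag{16}$$

*Proof.* The case $j=0$ is immediate, since $\varepsilon_0=1$ and $\Gamma_0=0$. Assume the claims for $j-1$, and put $\varepsilon=\varepsilon_j$.

**Step 1: The pooled width.** By (1) and the power mean inequality, a pooled width is at most $L^{-1/2}$ times the average width over any $L$ rounds. Use the rounds assigned by Theorem 3.1(iii). By (2) and (12), at every explored pair,
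$$u_h\le\bar b_h+\kappa\,\mathrm{Var}_hf_{h+1}+\kappa_0\omega_h^{j-1}.$$
Also,
$$\mathrm{Var}_hf_{h+1}\le2\mathrm{Var}_hV^*_{h+1}+2\mathbb P_h(f_{h+1}-V^*_{h+1})^2\le2\mathrm{Var}_hV^*_{h+1}+2\omega_h^{j-1}.$$
Thus, at explored pairs,
$$u_h\le\bar b_h+2\varepsilon\,\mathrm{Var}_hV^*_{h+1}+\frac{3c_0}H\omega_h^{j-1}. \tag{17}$$

**Step 2: Summing the widths.** Call $(\pi,h)$ *admissible* if, after step $h$, the players act independently and one of them follows its equilibrium policy. In an MDP, every $(\pi,h)$ is admissible. We claim that admissibility implies
$$\mathbb E_\pi\sum_{i\ge h}\mathrm{Var}_iV^*_{i+1}(x_i)\le3. \tag{18}$$

The term $i=h$ is at most $1$. For $i>h$, put $M_i=V_i^*(s_i)$, and let $\bar M_i$ be the expectation of $M_{i+1}$ given the history up to $s_i$. Conditioning also on the action can only reduce the expected variance. Since $M_{H+1}=0$, the remaining terms sum to at most
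$$\sum_{i>h}\mathbb E(M_{i+1}^2-\bar M_i^2)\le\sum_{i>h}\mathbb E(M_i^2-\bar M_i^2)\le2\sum_{i>h}\mathbb E(M_i-\bar M_i)_+.$$
If Player 2 follows its equilibrium policy, then $M_i\ge\bar M_i$, and the last sum telescopes to at most $1$. If Player 1 does, then $M_i-\bar M_i\le1/H$. This proves (18).

With $\tau$ as in Theorem 3.1(iii), define
$$\mathrm{Err}_h(\pi)=\Pr\nolimits_\pi(\tau\le H)+\mathbb E_\pi\sum_{h\le i<\tau}u_i(x_i).$$
Combine Theorem 3.1(iii), Lemma C.3, (17), (18), and the induction hypotheses (14) and (15). For admissible $(\pi,h)$, we get
$$\mathrm{Err}_h(\pi)\le17\varepsilon+14c_0\big(200\varepsilon+g(\pi)\big)=18\varepsilon+\frac{g(\pi)}{200}. \tag{19}$$

We will use the following observation. Suppose that $\psi_i\le1$, $\psi_{H+1}=0$ and
$$\psi_i(x_i)\le2u_i(x_i)+\mathbb E_\pi[\psi_{i+1}(x_{i+1})\mid x_1,\dots,x_i]\qquad(i\ge h).$$
Then
$$\mathbb E_\pi\psi_h(x_h)\le2\,\mathrm{Err}_h(\pi). \tag{20}$$
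Indeed, on $\{\tau\le h\}$ use $\psi_h\le1$. On the complement, unroll until $\tau$ and use $\psi_\tau\le\mathbf 1\{\tau\le H\}$.

**Step 3: Proof of (14).** Define policies $\pi^+$ and $\pi^-$ that follow $\pi$ through step $h$ and then continue as follows.

- Under $\pi^+$, Player 1 plays a maximin strategy of $\overline Q^j$, and Player 2 follows its equilibrium policy.
- Under $\pi^-$, Player 1 follows its equilibrium policy, and Player 2 plays a minimax strategy of $\underline Q^j$.

Both are admissible at $h$. After step $h$, the minimax property gives
$$\overline V^j-V^*\le\mathbb E_{z\sim\pi^+}[\overline Q^j-Q^*],\qquad V^*-\underline V^j\le\mathbb E_{z\sim\pi^-}[Q^*-\underline Q^j].$$
By Lemma C.1, we may apply (20) to $\overline Q^j-Q^*$ under $\pi^+$, and to $Q^*-\underline Q^j$ under $\pi^-$. Hence
$$\mathbb E_\pi\omega_h^j(x_h)\le2\,\mathrm{Err}_h(\pi^+)+2\,\mathrm{Err}_h(\pi^-). \tag{21}$$
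In game mode, (19) bounds this by $72\varepsilon$. Claims (15) and (16) are trivial in that mode, so the induction is complete there.

Now consider MDP mode. Let $\bar\pi$ be the greedy policy of $\overline Q^j$ used in $\pi^+$. We have $g(\pi^-)\le g(\pi)$. Applying (20) to $\overline Q^j-Q^{\bar\pi}$ gives
$$g(\pi^+)=g(\pi^-)+\mathbb E_\pi(Q_h^*-Q_h^{\bar\pi})(x_h)\le g(\pi)+2\,\mathrm{Err}_h(\pi^+).$$
Substituting into (19) yields $\mathrm{Err}_h(\pi^+)\le19\varepsilon+g(\pi)/198$. Together with (19) for $\pi^-$ and (21), this proves (14).

**Step 4: Proofs of (15) and (16).** Telescoping gives
$$\overline V_1^j(s_0)-V_1^\pi(s_0)=\Gamma_j(\pi)+\mathbb E_\pi\sum_h\big(\overline Q_h^j-r_h-\mathbb P_h\overline V_{h+1}^j\big)(x_h).$$
The last sum is nonnegative by (11). For an upper bound, telescope only until $\tau$, and use Lemma C.1 and $\overline V^j\le1$. We obtain
$$\Gamma_j(\pi)\le\overline V_1^j(s_0)-V_1^\pi(s_0)\le\Gamma_j(\pi)+2\,\mathrm{Err}_1(\pi).$$
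The middle expression is at least $g(\pi)$. By (19), it is therefore at most $\frac{100}{99}(\Gamma_j(\pi)+36\varepsilon)$, which proves (16).

Taking $\pi=\bar\pi$ shows that $\overline V_1^j(s_0)-V_1^*(s_0)\le37\varepsilon$. Hence $\Gamma_j(\pi)\le37\varepsilon+g(\pi)$ for every $\pi$, which proves (15). ∎

**Counting Rounds and Samples.** Epoch $j$ has between $L$ and $CLj$ rounds. The geometric schedule gives
$$cL/\varepsilon_j\le\sum_{t\le T}1/v_t\le CL/\varepsilon_j.$$
Moreover,
$$N_t\le B_j/v_t,\qquad B_j=Cd\ell\iota\Big(H^3+\frac H{L\varepsilon_j}\Big). \tag{22}$$
A completed epoch $j$ uses at least $cd\ell\iota H/\varepsilon_j^2$ trajectories. If $J$ is the last epoch started, it follows that
$$2^J\le2+C\sqrt{N/(d\ell\iota H)},\qquad J\le C\iota. \tag{23}$$
So there are at most $CL\iota^2$ rounds. The shared policy is constant within each round.

**Proof of Theorem 4.1.** In epoch $j$, the default policy has $\Gamma_{j-1}(\pi^0)=0$. By (16), $g(\pi^0)\le200\varepsilon_j$. Theorem 3.1(i), Lemma C.3 and (16) give
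$$g(\pi^t)\le200\varepsilon_j+\frac2{c_0}v_t\log(9/v_t)\le Cjv_t.$$

A round contains at most $2N_t+P$ agent-episodes. The mixture weights on $\pi^t$ sum to at most $2N_t$ over them. The regret of the round, even if it is interrupted, is therefore at most
$$2N_t\,g(\pi^t)+(2N_t+P)\,g(\pi^0)\le C(jB_j+P\varepsilon_j).$$
Summing over rounds and epochs bounds the total by
$$C\sum_{j\le J}\Big[j^2d\ell\iota\big(LH^3+H2^j\big)+LP\,j2^{-j}\Big].$$
Use (23), $\ell\le C\iota\log A$ and $\sum_jj2^{-j}=2$. The total is at most
$$C\iota^3\sqrt{dHN\log A}+CHP\log A+C\iota^5dH^4\log^2A.$$
By Lemma C.2, passing to the actual run adds at most $1$. Multiplying by $H$ restores the original units and gives (3). ∎

**Proof of Theorem 4.2.** Consider the recommendation after epoch $j$. By (11) and backward induction, Player 2's policy holds every opponent to at most $\overline V_1^j(s_0)$. Likewise, Player 1's policy secures at least $\underline V_1^j(s_0)$. By (14) in game mode,
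$$\mathrm{SubOpt}\le\overline V_1^j(s_0)-\underline V_1^j(s_0)\le\max_z\omega_1^j(s_0,z)\le100\varepsilon_j.$$
In the actual run and the original units, Lemma C.2 turns this into $100H\varepsilon_j+2H/N$.

Let $j$ be the first index with $\varepsilon_j\le\epsilon/(200H)$. By (22), completing the first $j$ epochs takes at most
$$\sum_{\text{rounds}}\Big(1+\frac{2N_t}P\Big)\le CLj^2+\frac{Cd\ell\iota}P\Big(\frac H{\varepsilon_j^2}+\frac{LH^3}{\varepsilon_j}\Big)$$
episodes. Condition (5) ensures that this is at most $K$, and also that $2H/N\le\epsilon/2$. Any later completed epoch has a smaller error bound. ∎

## Appendix D: Proof of Theorem 4.3

Rewards are now in the original units. We pad features with zeros and duplicate actions as needed.

### D.1 The Base Term

Put $m=\lfloor(d-2)/k_0\rfloor$, so that $mk_0\ge(d-2)/2$. Let
$$\Delta=\min\Big\{\frac1{2H},\ k_0\sqrt{\frac m{32NH}}\Big\}.$$
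The states are $1,\dots,m$ and an absorbing goal, with $s_0=1$. The reward is $1$ at the goal and $0$ elsewhere. The actions are $a\in\{\pm1\}^{k_0}$.

Draw independent uniform vectors $\xi_{h,i}\in\{\pm1\}^{k_0}$. From state $i$ at step $h$, move to the goal with probability
$$\frac1H+\frac\Delta{k_0}\langle a,\xi_{h,i}\rangle,$$
and otherwise to a uniform state in $[m]$.

To verify linearity, write $\xi_h=(\xi_{h,1},\dots,\xi_{h,m})$ and take
$$\phi(i,a)=\tfrac1{\sqrt2}\big(1,\ e_i\otimes a/\sqrt{k_0},\ 0\big),\qquad\phi(\text{goal},a)=\theta_h=(0,0,1),$$
$$\mu_h(\text{goal})=\big(\sqrt2/H,\ \sqrt{2/k_0}\,\Delta\xi_h,\ 1\big),\qquad\mu_h(i)=\tfrac1m\big(\sqrt2(1-1/H),\ -\sqrt{2/k_0}\,\Delta\xi_h,\ 0\big).$$
Then $\sum_s\|\mu_h(s)\|\le1+\sqrt2+2\Delta\sqrt{2m}\le\sqrt d$.

Under any policy, a trajectory starting in $[m]$ avoids the goal with probability at least $(1-3/(2H))^H\ge1/6$. All states in $[m]$ have the same optimal value. For $h\le H/2$, the goal's value at step $h+1$ therefore exceeds theirs by at least $H/12$. Consequently,
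$$V_h^*(i)-Q_h^*(i,a)\ge\frac{\Delta H}{6k_0}\,\big|\{l:a_l\ne\xi_{h,i,l}\}\big|. \tag{24}$$

Fix $2\le h\le H/2$ and flip one sign $\xi_{h,i,l}$. In at most $N$ adaptively collected trajectories, the expected number of visits to $(h,i)$ is at most $N/m$. Each visit contributes at most $16H\Delta^2/k_0^2$ to the Kullback–Leibler divergence between the two data laws. The total divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $\pi$ be any policy computed from these data, and run it on a fresh trajectory. Given the data, the law of this trajectory through $(s_h,a_h)$ does not depend on the flipped sign. Its probability of having $s_h=i$ is at least $1/(6m)$. Averaging over the two signs gives
$$\Pr(s_h=i,\ a_{h,l}\ne\xi_{h,i,l})\ge\frac1{24m}.$$
The suboptimality of a policy is the expected sum of $V^*_h-Q^*_h$ along its trajectory. Summing (24) over $h,i,l$ therefore yields
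$$\mathbb E\big[V_1^*(s_0)-V_1^\pi(s_0)\big]\ge c\Delta H^2\ge c\min\big\{H,\sqrt{dk_0H^3/N}\big\}. \tag{25}$$
This applies to each of the $N$ deployed policies and to the output policy.

### D.2 The Overhead Term

There are two states, *alive* and *dead*, and two actions. The initial state is alive, and the dead state is absorbing. At each of the first $\lfloor H/2\rfloor$ steps, exactly one action keeps the agent alive. These correct actions are independent and uniform.

At each later step, an alive agent stays alive and receives reward $1$. All other rewards are zero, so $V^*_1(s_0)\ge H/2$. One-hot features for the two alive actions and the dead state give a linear MDP with $\sum_s\|\mu_h(s)\|=1+\sqrt2$ and $\|\theta_h\|\le\sqrt2$.

After each episode, reveal the correct actions through the deepest lock step at which some agent was alive. Given this information and the data, the unrevealed actions remain independent and uniform.

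In the next episode, each agent passes the first $n$ unrevealed steps with probability at most $2^{-n}$, whatever its policy. Hence more than $n$ new actions are revealed with probability at most $P2^{-n}$. The expected number revealed per episode is at most $\log_2P+3$.

Let $K_0=H/(8(\log_2P+3))$. After at most $K_0$ episodes, Markov's inequality shows that at most $H/4$ actions have been revealed with probability at least $1/2$. On this event at least one lock step remains unrevealed, so any policy fails with conditional probability at least $1/2$.

Every policy computed from at most $K_0$ episodes therefore has expected suboptimality at least $H/8$. The expected regret is at least
$$\frac{HP}8\min\{K,K_0\},$$
and an output with expected suboptimality below $H/8$ requires $K>K_0$.

Each of the two families contains an instance at least as hard as its average. Choosing the harder family and using (25) proves both claims of the theorem. ∎
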